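# Gaussian Process Bandits with Posterior Thinning: Regret Below the Near-Optimality Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a Gaussian process sample path from $n$ noisy evaluations, for any kernel whose canonical metric is $\alpha$-Hölder on a space of dimension $D$. Shekhar and Javidi bounded the cumulative regret in this setting by $\tilde O(n^{1-\alpha/(2\alpha+\tilde D)})$, where $\tilde D$ is the near-optimality dimension of the path. We show that $\tilde D$ can be replaced by a *jump dimension*, which is at most the difference between the upper and lower near-optimality dimensions. The regret is therefore $n^{1/2+o(1)}$ whenever the near-optimality dimension exists as a limit, however large it is. Without any such regularity, we show that every regret bound $n^\chi$ with $1/2<\chi<1$ can be lowered by a power of $n$ at most budgets, counted on a logarithmic scale. We also find the best exponent that can be guaranteed at infinitely many dyadic budgets. Lower bounds show that this exponent and the jump-dimension exponent are both sharp.

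## 1 Introduction

Let $f$ be a sample from a zero mean Gaussian process (GP) on $\mathcal X$ with known kernel $K$. A policy with budget $n$ chooses points $x_1,\dots,x_n$ sequentially and observes
$$y_t=f(x_t)+\xi_t,$$
where the $\xi_t$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$. It then recommends a point $\hat x_n$. With $\Delta(x)=\max f-f(x)$, the cumulative and simple regrets are
$$\mathcal R_n=\sum_{t=1}^n\Delta(x_t),\qquad \mathcal S_n=\Delta(\hat x_n).$$

### 1.1 Prior work

Srinivas et al. (2012) bounded $\mathcal R_n$ through the maximum information gain $\gamma_n$. Shekhar and Javidi (2018) adapted the near-optimality dimension of metric bandits (Bubeck et al., 2011; Kleinberg et al., 2019) to GP priors. Their Theorem 1 gives, with high probability,
$$\mathcal R_n=\tilde O\big(n^{1-\frac{\alpha}{2\alpha+\tilde D}}\big),\qquad \mathcal S_n=\tilde O\big(n^{-\frac{\alpha}{2\alpha+\tilde D}}\big),\qquad \mathcal R_n=O\big(\sqrt{n\gamma_n\log n}\big).\tag{1}$$

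Regret $\tilde O(\sqrt n)$ has since been proved for particular priors. Scarlett (2018) treated smooth priors in one dimension and gave an $\Omega(\sqrt n)$ lower bound. Wang et al. (2022) treated Brownian motion, whose near-optimality dimension is zero (Grill et al., 2018). Iwazaki (2025), Takeno and Iwazaki (2026) and Zheng (2026) treated the squared exponential kernel and sufficiently smooth Matérn kernels in every dimension. These last three works are the closest to ours. They combine the geometry of smooth maxima with kernel-specific bounds on the local information gain. For the general class of kernels, we know of no published improvement of the exponents in (1).

Our algorithm builds on phased elimination with uncertainty sampling, as in Li and Scarlett (2022). Volumes of near-optimal sets appear in the bounds of Auer et al. (2007) and Wang et al. (2008). In our bounds, only ratios of volumes at nearby scales appear.

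### 1.2 Our contributions

Write $p=D/\alpha$.

- We replace $\tilde D$ in (1), up to a factor $n^{o(1)}$, by a dimension $D_J\le\overline D-\underline D$. Here $\underline D\le\overline D\le\tilde D$ are the lower and upper near-optimality dimensions. The algorithm does not need to know them, and it also satisfies all three bounds in (1) (Theorem 1).
- We show that the new exponent cannot be improved (Theorem 2).
- We show that any policy with regret $n^\chi$, $1/2<\chi<1$, can be improved polynomially at most dyadic budgets. Consequently, no prior in the class has a regret exponent above $1/2$ (Theorem 3 and Corollary 1).
- For $p\ge1$, the worst-case exponent $\frac{p+1}{p+2}$ in (1) drops to $\frac{(p+1)^2}{(p+1)^2+4p}$ at infinitely many dyadic budgets, for every kernel. This is sharp, as is its analogue for simple regret (Theorem 4).

### 1.3 Toy examples

In both examples $\mathcal X=[0,1]^D$ and $\alpha=1$.

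**Example 1.** Suppose the path has a unique interior maximizer, near which it is $C^2$ with nonsingular Hessian. The set $\{\Delta\le s\}$ has volume of order $s^{D/2}$, so $\underline D=\overline D=D/2$. The first bound in (1) has exponent $(D+2)/(D+4)$. Ours has exponent $1/2$, with no assumption of stationarity or spectral decay.

**Example 2.** Let $D\ge2$, and let $x^{(1)}$ be the first coordinate of $x$. For $i\ge1$, tile the slab $\{2^{-i}\le x^{(1)}\le2^{1-i}\}$ by $2^{i(D-1)}$ cubes. Let $\varphi_{i,w}$ be a tent function of height one on cube $w$. With independent standard normal coefficients, set
$$2f(x)=\theta_0x^{(1)}+\sum_{i,w}\frac{2^{-i}}{i}\,\theta_{i,w}\,\varphi_{i,w}(x).$$
The variable $\Theta=\sup_{i,w}|\theta_{i,w}|/i$ is almost surely finite. On the event $\theta_0<-2\Theta$, which has positive probability, $\Delta(x)\asymp x^{(1)}$ and so $\underline D=\overline D=D-1$.

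Evaluating each cube center of slab $i$ exactly $i^24^i$ times shows that $\gamma_n\ge n^{(D-1)/(D+1)-o(1)}$. On this event, both cumulative bounds in (1) are thus at least $n^{D/(D+1)-o(1)}$, while ours is $n^{1/2+o(1)}$.

Section 2 gives the definitions, and Section 3 the algorithm and main theorem. Section 4 discusses sharpness and cost. Section 5 contains two extensions, and Section 6 two Gaussian inequalities. Longer proofs are in the appendices.

## 2 Preliminaries

We make two assumptions throughout.

**A1.** The compact metric space $(\mathcal X,l)$ has a tree of partitions. Level $h\ge0$ consists of $N^h$ closed cells, each containing its own *node*. The root cell is $\mathcal X$, and each cell is the union of its $N\ge2$ children. Every point of a level-$h$ cell is within $c_0\rho^h$ of its node, where $0<\rho<1$. We put $D=\log N/\log(1/\rho)$.

**A2.** $K(x,x)\le1$, and $d(x,y):=(\mathbb E(f(x)-f(y))^2)^{1/2}\le C_K\,l(x,y)^\alpha$ for some $0<\alpha\le1$.

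The well-behaved spaces of Shekhar and Javidi satisfy A1, with $D$ their metric dimension. Their kernels satisfy A2 after rescaling $f$.

We use the continuous version of $f$. Let $\omega_h$ be the largest absolute difference between $f$ at a level-$h$ node and $f$ at a point of its cell. Dudley's bound, Gaussian concentration and a union bound over the cells give a constant $C_0$ with
$$\Pr\big(\omega_h>C_0\rho^{\alpha h}\sqrt{1+h+u}\big)\le e^{-u}\qquad(h\ge0,\ u>0).\tag{2}$$
Compare Claim 2 of Shekhar and Javidi. In particular, almost surely $\omega_h\le h\rho^{\alpha h}$ for all large $h$.

**Definition 1.** Let $\nu$ be the law of the point common to all cells on a uniformly random infinite branch of the tree. Set
$$\operatorname{vol}(s)=\nu\{x:\Delta(x)\le s\},\qquad v(\tau)=-\log\operatorname{vol}(e^{-\tau}).$$
Let $Z_h(s)$ be the number of level-$h$ nodes with $\Delta\le s$.

On a cube with the usual tree, $\nu$ is the uniform measure. Comparing the random point with its level-$h$ node gives
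$$\operatorname{vol}(s-\omega_h)\le N^{-h}Z_h(s)\le\operatorname{vol}(s+\omega_h).\tag{3}$$
Since $Z_h(\omega_h)\ge1$, we have $\operatorname{vol}(2\omega_h)\ge N^{-h}$. Thus $v$ is finite, nonnegative and nondecreasing, and almost surely
$$\limsup_{\tau\to\infty}v(\tau)/\tau\le p.\tag{4}$$

**Definition 2.** The upper and lower near-optimality dimensions of $f$ are
$$\overline D=D-\alpha\liminf_{\tau\to\infty}\frac{v(\tau)}\tau,\qquad \underline D=D-\alpha\limsup_{\tau\to\infty}\frac{v(\tau)}\tau.$$
The *jump dimension* of $f$ is
$$D_J=\alpha\inf_{0<\eta<1}\ \limsup_{\tau\to\infty}\frac{v((1+\eta)\tau)-v((1-\eta)\tau)}{\tau}.$$

These are random variables, and $0\le D_J\le\overline D-\underline D\le\overline D\le D$ almost surely.

**Remark 1.** The proof of (1) uses $\tilde D$ through the estimate
$$Z_h(\zeta_h)=O(\rho^{-h\tilde D}),\tag{5}$$
for thresholds $\zeta_h\asymp\rho^{\alpha h}\sqrt{1+h}$ satisfying $\zeta_h\ge2\omega_h$. Below, $\tilde D$ denotes any exponent for which this holds. By (3) and the monotonicity of $v$, the upper and lower limits of $\log Z_h(\zeta_h)/\log\rho^{-h}$ are $\overline D$ and $\underline D$. Hence $\overline D\le\tilde D$, and $D_J=0$ whenever this ratio converges.

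At any bounded stopping time of a policy, the conditional law of $f$ is Gaussian. We write $\mu(x)$ and $\operatorname{sd}(x)$ for the current posterior mean and standard deviation of $f(x)$, and $\bar d(x,y)$ for the posterior standard deviation of $f(x)-f(y)$. Both $\operatorname{sd}$ and $\bar d$ depend only on the query points and never increase. Also, $\operatorname{sd}(x)\le\operatorname{sd}(y)+\bar d(x,y)$.

## 3 Algorithm for GP bandits

### 3.1 General approach

An optimistic algorithm examines every point that could still be optimal. This is why it pays for the size of the near-optimal set. We discard many such points without examining them.

The justification is that the points *very* close to optimal usually form one small cluster in the posterior metric $\bar d$ (Proposition 1). If they make up a fraction $1/k$ of the active set, then each of them has at least that fraction of the active set as close neighbors. Points with fewer neighbors can be dropped. The remaining points lie in at most $k$ small balls, so they are no harder to examine than $k$ arms.

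### 3.2 Thinning algorithm

Fix $n\ge4$ and $0<\delta<1/6$. Put $s_j=2^{-j}$, $L=\lceil\log_2n\rceil$ and $\kappa=4\sigma^2+1$. For a depth $H$, put
$$\beta=\sqrt{2\log\frac{2(n+1)N^H}{\delta}},\qquad \varepsilon=\frac1\beta\Big(\frac{\delta}{41L}\Big)^2.$$
Take the least $H$ such that
$$C_0\rho^{\alpha H}\sqrt{1+H+\log(n/\delta^2)}\le\varepsilon s_{L+1}.$$
Then $H$ and $\beta^2$ are $O(\log(n/\delta))$. Let $T$ be the set of level-$H$ nodes. For $B\subset T$, define
$$\operatorname{Cut}(B,s)=\{x\in B:\mu(x)\ge\max_B\mu-3\beta s\}.$$

**Algorithm 1 (thinning).** The inputs are a starting index $0\le j_0<L$ and caps $k_j\in(0,\infty]$. Some evaluations may already have been made.

1. Set $B_{j_0}=\{x\in T:\operatorname{sd}(x)\le s_{j_0}\}$ and $A_{j_0+1}=\operatorname{Cut}(B_{j_0},s_{j_0})$. If $B_{j_0}$ is empty, finish arbitrarily.
2. For each phase $j=j_0+1,\dots,L$:
   - *Thin.* Let $B_j$ consist of those $x\in A_j$ for which $|\{y\in A_j:\bar d(x,y)\le s_j/8\}|\ge|A_j|/k_j$. If $B_j$ is empty, go to step 3.
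   - *Evaluate.* While some $x\in B_j$ has $\operatorname{sd}(x)>s_j$, evaluate such a point.
   - *Cut.* Set $A_{j+1}=\operatorname{Cut}(B_j,s_j)$.
3. Spend the remaining budget on a point of the last set $A_j$ formed.

The algorithm halts when it needs an evaluation and none is left. It recommends a point of the last set $A_j$ formed.

To choose the caps, let $T(s)=\{x\in T:f(x)\ge\max_Tf-s\}$ and define
$$\Gamma_j=\frac{|T(10\beta s_j)|}{|T(\varepsilon s_j)|},\qquad \mathcal C_n(f)=\max_{1\le j\le L}\min\Big\{ns_j,\frac{\Gamma_j}{s_j}\Big\}.$$
Since $\Gamma_j\ge1$, we have $\mathcal C_n(f)\ge\sqrt n/2$. For a target regret $r\ge1$, we use the caps
$$k_j=rs_j\ \text{ if }ns_j>r,\qquad k_j=\infty\ \text{ otherwise}.\tag{6}$$
If $r\ge\mathcal C_n(f)$, then $\Gamma_j\le k_j$ for every $j$. The main algorithm finds such an $r$ by simulation, using the exchangeability argument of conformal prediction (Vovk et al., 2005).

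**Algorithm 2 (calibrated thinning).** Fix a sequence, not depending on $n$, in which every node of the tree occurs infinitely often.

1. Evaluate its first $\lfloor\sqrt n\rfloor$ points.
2. Draw $m=\lceil1/\delta\rceil$ independent posterior samples $f_1,\dots,f_m$ on $T$, and set $r=\max_i\mathcal C_n(f_i)$.
3. Run Algorithm 1 with $j_0=0$ and the caps (6).

### 3.3 Analysis of the algorithm

#### 3.3.1 Details of the phases

The event $\Omega_1=\{\omega_H\le\varepsilon s_{L+1}\}$ has probability at least $1-\delta^2/n$ by (2). On it,
$$\Delta\le11\beta s_j\quad\text{on }T(10\beta s_j),\qquad j\le L+1.\tag{7}$$
Also, (3) gives $\Gamma_j\le\operatorname{vol}(11\beta s_j)/\operatorname{vol}(\varepsilon s_j/2)$ for $j\le L$. With $\tau_j=\log(1/s_j)$ and $w=\log(22\beta/\varepsilon)$, this implies
$$\log\Gamma_j\le v(\tau_j+w)-v(\tau_j-w).\tag{8}$$
Note that $w=O(\log\log n+\log(1/\delta))$.

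Let $j^\dagger$ be the first $j\in\{j_0+1,\dots,L\}$ with $\Gamma_j>k_j$. If there is none, let $j^\dagger=L+1$.

**Lemma 1.** *There is an event $\Omega\subset\Omega_1$ of probability at least $1-3\delta$ on which the following holds. Suppose that $T(\varepsilon s_{j_0})\subset B_{j_0}$, which is automatic if $j_0=0$. Then every set $A_j$ formed with $j\le j^\dagger$ satisfies*
$$T(\varepsilon s_j)\subset A_j\subset T(10\beta s_j),\tag{9}$$
*and no set $B_j$ formed with $j<j^\dagger$ is empty.*

*Proof.* Let $\Omega_2$ be the event that $|f(x)-\mu(x)|\le\beta\operatorname{sd}(x)$ for all $x\in T$, after each of $0,1,\dots,n$ evaluations. A union bound gives $\Pr(\Omega_2^c)\le\delta$.

Let $\Omega_3$ be the event that, whenever a set $A_j$ with $j\le L$ is formed, the set
$$Q_j=\{x\in A_j:f(x)\ge\max_{A_j}f-\varepsilon s_j\}$$
has diameter at most $s_j/8$ in the current metric $\bar d$. Given the history at that time, $f$ is Gaussian on $A_j$ with standard deviations at most $2s_j$. The conditional mean of $\max_{A_j}(f-\mu)$ is therefore at most $2s_j\sqrt{2\log|T|}\le2s_j\beta$. By Proposition 1 and Markov's inequality, the diameter bound fails with conditional probability at most $16\sqrt{2\pi\varepsilon\beta}\le\delta/L$. Hence $\Pr(\Omega_3^c)\le\delta$.

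Work on $\Omega=\Omega_1\cap\Omega_2\cap\Omega_3$. Suppose $T(\varepsilon s)\subset B\subset T$ and $\operatorname{sd}\le s$ on $B$. Then $|f-\mu|\le\beta s$ on $B$, and $|\max_B\mu-\max_Tf|\le\beta s$. Since $\varepsilon\le\beta$, it follows that
$$T(\varepsilon s)\subset\operatorname{Cut}(B,s)\subset T(5\beta s).\tag{10}$$
This proves (9) for $j=j_0+1$.

Now suppose (9) holds for some $j<j^\dagger$. Then $Q_j=T(\varepsilon s_j)$, and
$$|Q_j|\ge|A_j|/\Gamma_j\ge|A_j|/k_j.$$
Any two points of $Q_j$ are within $s_j/8$ of each other, so $Q_j\subset B_j$. If the phase is completed, (10) gives (9) for $j+1$. ∎

Let $\mathcal N(A,s)$ be the least number of sets of $d$-diameter at most $s$ that cover $A$.

**Lemma 2.** *Phase $j$ always uses at most $\kappa s_j^{-2}\min\{k_j,\mathcal N(A_j,s_j/2)\}$ evaluations.*

*Proof.* Use the metric $\bar d$ at the start of the phase. Take a maximal subset of $B_j$ whose pairwise distances exceed $s_j/4$. The closed balls of radius $s_j/8$ around its points are disjoint, and each contains at least $|A_j|/k_j$ points of $A_j$. The subset therefore has at most $k_j$ points, so $B_j$ splits into at most $k_j$ parts of diameter at most $s_j/2$. Since $\bar d\le d$, it also splits into at most $\mathcal N(A_j,s_j/2)$ such parts.

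Suppose $q$ evaluations have been made in one part during the phase. For a fixed design, their average estimates $f(x)$, for any $x$ in that part, with an error of standard deviation at most $s_j/2+\sigma/\sqrt q$. The posterior standard deviation is no larger. Each part thus receives at most $\lceil4\sigma^2/s_j^2\rceil\le\kappa s_j^{-2}$ evaluations. ∎

#### 3.3.2 Regret bounds

Suppose the caps are given by (6) and the conclusion of Lemma 1 holds with $j^\dagger=L+1$. By (7) and Lemma 2, a phase with a finite cap incurs regret at most $11\beta\kappa r$. Each later evaluation incurs at most $11\beta r/n$. Hence
$$\text{the regret incurred by Algorithm 1 is at most }11\beta(\kappa L+1)r.\tag{11}$$

**Theorem 1.** *Assume A1 and A2, fix $0<\delta<1/6$, and run Algorithm 2.*

*(a) For every $\eta>0$ and all sufficiently large $n$, with probability at least $1-5\delta$,*
$$\mathcal R_n\le n^{1-\frac{\alpha}{2\alpha+D_J}+\eta},\qquad \mathcal S_n\le n^{-\frac{\alpha}{2\alpha+D_J}+\eta}.$$
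*On paths with $\underline D=\overline D$, these bounds are $n^{1/2+\eta}$ and $n^{-1/2+\eta}$.*

*(b) If $\sup_{s>0}\operatorname{vol}(2s)/\operatorname{vol}(s)<\infty$ almost surely, then with probability at least $1-6\delta$,*
$$\mathcal R_n=\tilde O(\sqrt n),\qquad \mathcal S_n=\tilde O(1/\sqrt n).$$

*(c) With probability at least $1-4\delta$, the three bounds in (1) hold.*

The threshold on $n$ in (a) is deterministic and depends on $\eta$, $\delta$, $\sigma$ and the prior. The power of the logarithm in (b) depends on $\delta$ and the prior. The proof is in Appendix B.

## 4 Discussion

### 4.1 Sharpness

The next theorem shows that the dependence on $D_J$, and on $\overline D-\underline D$, is optimal. A different policy may be used for each budget, and all of them are run on the same path $f$.

**Theorem 2.** *Let $0<\alpha\le1$ and $0\le D_-<D_+<D$. Put*
$$q=\frac{D_+-D_-}{\alpha},\qquad \lambda=\frac{D-D_-}{D-D_+}.$$
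*There are a space and a kernel satisfying A1 and A2 for which almost surely $\underline D=D_-$, $\overline D=D_+$ and $D_J=\alpha q$. For any policies, almost surely along $n=2,4,8,\dots$,*
$$\limsup\frac{\log\mathcal R_n}{\log n}\ge\frac{1+q}{2+q},\qquad \limsup\frac{\log\mathcal S_n}{\log n}\ge-\frac1{2+q},\tag{12}$$
$$\liminf\frac{\log\mathcal R_n}{\log n}\ge\frac{1+q}{1+q+\lambda},\qquad \liminf\frac{\log\mathcal S_n}{\log n}\ge-\frac{\lambda}{2+q}.\tag{13}$$

The proof, in Appendix C, obtains (12) along deterministic sequences of budgets. It therefore matches Theorem 1(a). The bounds (13) are used in Section 5.2.

### 4.2 Cost and limitations

The grid has $|T|=\tilde O((n/\delta^2)^p)$ points, and Algorithm 2 uses $O(|T|^3+(n+L/\delta)|T|^2+n^3)$ arithmetic operations. This is polynomial for fixed $p$. It does not preserve the dimension-free running time of Shekhar and Javidi's algorithm.

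Our guarantees hold with high probability, as do those in (1). We do not claim them in expectation, because thinning can discard the maximizer on a rare event.

## 5 Extensions

By (4), the function $v$ has limited room for large jumps. This leads to improvements that need no hypothesis on $D_J$. The proofs for this section are in Appendix D.

### 5.1 Improving an arbitrary policy

Algorithm 1 can take over from any policy that has found a good point.

**Theorem 3.** *Assume A1 and A2. Let $1/2<\chi'<\chi<1$, and suppose some policies satisfy $\Pr(\mathcal R_n\le n^\chi)\to1$. Then there are policies with*
$$\limsup_{M\to\infty}\frac1M\sum_{i=1}^M\Pr\big(\mathcal R_{2^i}>2^{i\chi'}\big)\le\frac{p\,(\chi-\chi')}{\chi\,(2\chi'-1)}.$$

The right side tends to zero as $\chi'\uparrow\chi$. The theorem applies equally to dimension-type and information-type bounds.

Say that a prior has *regret exponent* $\chi_0$ if two conditions hold. For every $\chi>\chi_0$, some policies have $\Pr(\mathcal R_n\le n^\chi)\to1$. For every $\chi<\chi_0$, all policies have $\Pr(\mathcal R_n\le n^\chi)\to0$.

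**Corollary 1.** *If a prior satisfying A1 and A2 has a regret exponent, that exponent is at most $1/2$.*

*Proof.* Theorem 1 gives $\chi_0<1$. If $\chi_0>1/2$, choose $\chi'<\chi_0<\chi$ so close together that the right side in Theorem 3 is below one. The left side equals one, a contradiction. ∎

### 5.2 The best exponent at infinitely many budgets

For $a\in\{1,2\}$, define
$$\psi_a=\begin{cases}a,&p\le a,\\[2pt] \dfrac{(p+a)^2}{4p},&p>a.\end{cases}$$

**Theorem 4.** *Assume A1 and A2. Run Algorithm 1 separately for each large dyadic budget $n$, with $j_0=0$ and $\delta=1/\log^2n$.*

*(a) Let $\psi_1/(1+\psi_1)<\chi<1$, and use the caps (6) with $r=n^\chi/\log^2n$. Almost surely, $\mathcal R_n\le n^\chi$ for infinitely many dyadic $n$.*

*(b) Use the caps $k_j=ns_j^2/(\kappa L)$. Almost surely, $\liminf\log\mathcal S_n/\log n\le-1/\psi_2$ along dyadic $n$.*

For $p\ge2$, the simple regret at these budgets is $n^{-4p/(p+2)^2+o(1)}$. The worst case of (1) is $\tilde O(n^{-1/(p+2)})$.

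Both exponents are optimal over the class. If $p>a$, take $D_-=0$ and $D_+=\alpha(p-a)/2$ in Theorem 2. Then $(a+q)/\lambda=\psi_a$, so (13) matches. If $p\le a$, take $D_-=0$ and let $D_+\downarrow0$.

## 6 Technical Results

In this section, $g=\mu+G$ is a Gaussian vector on a finite set $A$, with arbitrary mean $\mu$ and centered part $G$. We write $\bar d$ for the canonical metric of $G$. The proofs are in Appendix A.

The first result justifies the thinning step.

**Proposition 1.** *For every $\eta>0$,*
$$\mathbb E\operatorname{diam}_{\bar d}\{x:g(x)\ge\max g-\eta\}\le2\sqrt{\pi\eta\,\mathbb E\max G}.$$

Perturbation arguments of this kind are familiar from the study of multiple valleys (Chatterjee, 2014; Ding et al., 2015). Zheng (2026) also reports a second-moment bound on this diameter, due to Ota. We claim no novelty for Proposition 1. What matters here is that we apply it to the *posterior* at every scale, where $\mathbb E\max G$ is already small.

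The second result allows Algorithm 1 to continue the work of another policy.

**Proposition 2.** *For $y\in A$, $s>0$ and $\beta\ge1$,*
$$\Pr\big(\exists x:\ g(x)\ge g(y)-s,\ \bar d(x,y)>8\beta s\big)\le7\Pr\big(\max g-g(y)>s\big)+|A|e^{-\beta^2/2}.$$

## 7 Conclusion

Under a Gaussian prior, a large near-optimal set does not by itself force large regret. Exponents above $1/2$ require abrupt changes in its volume from one scale to the next, and such changes can occur only at sparse scales. It remains open whether Thompson sampling attains the exponent of Theorem 1 for every kernel in the class.

## Appendix A. Deferred proofs from Section 6

Let $G'$ be an independent copy of $G$.

### A.1 Proof of Proposition 1

Given $g$, choose two points of the near-optimal set that realize its diameter $Y$. The maximum of $G'$ over these two points has conditional mean $Y/\sqrt{2\pi}$. So for $t>0$,
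$$\mathbb E\max(g+tG')\ge\mathbb E\max g-\eta+t\,\mathbb EY/\sqrt{2\pi}.$$
On the other hand, $g+tG'$ has the law of $g+(\sqrt{1+t^2}-1)G$. Since $\mathbb E\max G\ge0$,
$$\mathbb E\max(g+tG')\le\mathbb E\max g+\tfrac{t^2}{2}\,\mathbb E\max G.$$
Thus $\mathbb EY\le\sqrt{2\pi}\,(\eta/t+t\,\mathbb E\max G/2)$. Minimizing over $t$ gives the claim. ∎

### A.2 Proof of Proposition 2

Put $t=1/(2\beta)$ and $g'=\mu+\sqrt{1-t^2}\,G+tG'$, which has the law of $g$. Except with probability $|A|e^{-\beta^2/2}$, we have $G(x)-G(y)\le\beta\bar d(x,y)$ for all $x$.

Suppose this holds and a point $x$ as in the statement exists. Choose one as a function of $G$. With conditional probability greater than $1/7$, we have $G'(x)-G'(y)\ge\bar d(x,y)$. Using $1-\sqrt{1-t^2}\le t^2$, we then get
$$g'(x)-g'(y)\ge-s+(t-t^2\beta)\,\bar d(x,y)=-s+\frac{\bar d(x,y)}{4\beta}>s.$$
Taking probabilities proves the claim. ∎

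## Appendix B. Proof of Theorem 1

Regard each $f_i$ as the restriction to $T$ of a posterior sample on all of $\mathcal X$. Given the data of step 1, the paths $f,f_1,\dots,f_m$ are independent and identically distributed. Hence
$$\Pr(\mathcal C_n(f)>r)\le\frac1{m+1}\le\delta.$$
With probability at least $1-4\delta$, therefore, $\Omega$ holds and $j^\dagger=L+1$. The regret bounds below are derived on this event.

Applying $\Omega_2$ before the first evaluation gives $|f|\le\beta$ on $T$. So $\Delta\le3\beta$ on $\mathcal X$, and step 1 incurs regret at most $3\beta\sqrt n\le6\beta r$.

Let $A_j$ be the last set formed. If $ns_j>r$, the budget ran out while all caps were finite. Lemma 2 then gives
$$n/2\le\sum_{i\le j}\kappa r/s_i\le2\kappa r/s_j.$$
In either case $s_j\le4\kappa r/n$. By (7) and (11),
$$\mathcal R_n=O(\beta Lr),\qquad \mathcal S_n=O(\beta r/n).\tag{14}$$

### B.1 Jump-dimension bounds

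Put $J=D_J/\alpha$ and $\chi(f)=(1+J)/(2+J)$. We first show that, for every path satisfying (4),
$$v(\tau_j+w)-v(\tau_j-w)\le J\tau_j+o(\log n)\quad\text{uniformly in }j\le L.\tag{15}$$
Fix $\eta>0$, and recall that $w=o(\log n)$. If $\tau_j\le\eta\log n$, the left side is at most $v(2\eta\log n)\le3p\eta\log n$ for large $n$. If $\tau_j>\eta\log n$, then $w/\tau_j\to0$ uniformly. By Definition 2, the left side is then at most $(J+\eta)\tau_j$ for large $n$. Since $\tau_j\le2\log n$, this proves (15).

For all $s>0$, we have $\min\{ns,s^{-1-J}\}\le n^{\chi(f)}$. Combining this with (8), (15) and $\Pr(\Omega_1)\to1$ gives
$$\Pr\big(\mathcal C_n(f)>n^{\chi(f)+\eta}\big)\to0.$$
Each $f_i$ has the prior law, so the same statement holds for $f_i$.

It remains to compare $\chi(f_i)$ with $\chi(f)$. Let $\mathcal G_t$ be generated by $t$ noisy observations along the fixed sequence of nodes. By the strong law of large numbers and continuity, $f$ is measurable with respect to the completion of $\mathcal G_\infty$. Since $\chi(f)$ is bounded, martingale convergence gives
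$$\mathbb E\big(\chi(f_i)-\chi(f)\big)^2=2\,\mathbb E\operatorname{Var}\big(\chi(f)\mid\mathcal G_{\lfloor\sqrt n\rfloor}\big)\to0.$$
As $m$ is fixed, $\Pr(r>n^{\chi(f)+2\eta})\to0$. Part (a) follows from (14), since $\eta$ is arbitrary.

For (b), choose $\Lambda$ so that the doubling constant of $\operatorname{vol}$ exceeds $\Lambda$ with probability at most $\delta/m$. Except with probability $\delta+m\delta^2/n\le2\delta$, every $f_i$ has doubling constant at most $\Lambda$ and satisfies the condition defining $\Omega_1$. By (8), all of their ratios $\Gamma_j$ are then at most
$$\Lambda^{1+2w/\log2}=(\log n)^{O(1)}.$$
Since $\min\{ns,\Gamma/s\}\le\sqrt{n\Gamma}$, we get $r=\tilde O(\sqrt n)$. Now apply (14).

### B.2 Information-type bound

An evaluation in phase $j$ has regret at most $11\beta s_j\le11\beta\operatorname{sd}(x_t)$, where $\operatorname{sd}$ is taken just before the evaluation. Lemmas 5.3 and 5.4 of Srinivas et al. (2012) give
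$$\sum_t\operatorname{sd}(x_t)^2\le\frac{2\gamma_n}{\log(1+\sigma^{-2})}.$$
Evaluations outside the phases incur regret at most $3\beta\sqrt n+11\beta$. The Cauchy–Schwarz inequality gives $\mathcal R_n=O(\beta\sqrt{n(1+\gamma_n)})$, which is the third bound in (1).

### B.3 Dimension-type bounds

Choose $c>0$ with $\zeta_h\ge c\rho^{\alpha h}$ in (5). For phase $j$, take the largest $h$ with $c\rho^{\alpha h}\ge22\beta s_j$. A level-$h$ cell that meets $A_j$ has a node with $\Delta\le11\beta s_j+\omega_h\le\zeta_h$. There are thus $O(\rho^{-h\tilde D})$ such cells. If no such $h$ exists, use the root cell instead.

Each of these cells splits into $O(\beta^p)$ descendants of $d$-diameter at most $s_j/2$. By Lemma 2, phase $j$ uses $\tilde O(s_j^{-2-\tilde D/\alpha})$ evaluations. Its regret is therefore $\tilde O(\min\{ns_j,s_j^{-1-\tilde D/\alpha}\})$, which gives the first bound in (1).

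If the budget runs out in phase $j$, then $n=\tilde O(s_j^{-2-\tilde D/\alpha})$ and $\mathcal S_n\le11\beta s_j$. Otherwise $\mathcal S_n\le11\beta/n$. This gives the second bound and completes (c). ∎

## Appendix C. Proof of Theorem 2

The prior hides one finite-armed problem at each of a sparse sequence of scales, in the spirit of Kleinberg (2004).

### C.1 The prior and its dimensions

Let $\mathcal X=\{0,1\}^{\mathbb N}$, with $l(x,y)=2^{-h/D}$ when the longest common prefix of $x$ and $y$ has length $h$. The cylinders form a tree satisfying A1 with $N=2$.

Put $b=(D-D_-)/\alpha\le p$. For $i\ge i_0$, let
$$u_i=2^{-\lambda^i},\qquad h_i=\lceil b\lambda^i\rceil,$$
and set $h_{i_0-1}=0$. Choose $i_0\ge1$ so large that the $h_i$ increase strictly and $u_{i+1}\le u_i/2$. Let $x[i]$ be the block of bits of $x$ in positions $h_{i-1}+1,\dots,h_i$. It takes
$$M_i=2^{h_i-h_{i-1}}=u_i^{-q+o(1)}$$
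values. With independent standard normal $\theta_{i,z}$, define
$$f(x)=\sum_{i\ge i_0}u_i\,\theta_{i,x[i]}.$$
Then $K(x,x)\le1$. If $x$ and $y$ share $h$ initial bits, then $d(x,y)^2\le2\sum_{h_i>h}u_i^2\le4\cdot2^{-2h/p}$. So A2 holds.

By Proposition 1, the two largest values in block $i$ differ by at most $\lambda^{-i}$ with probability $O(\lambda^{-i/4})$. Almost surely, then, they differ by more than $\lambda^{-i}$ for all large $i$. By the Gaussian tail bound, the range of the values in block $i$ is also at most $\lambda^i$ for all large $i$.

Consequently, for large $i$ and $2\lambda^{i+1}u_{i+1}\le s\le\lambda^{-i}u_i$, the set $\{\Delta\le s\}$ is a single cylinder of length $h_i$. Thus $v(\tau)=h_i\log2$ for $\tau$ between $(1+o(1))\lambda^i\log2$ and $(1-o(1))\lambda^{i+1}\log2$. By monotonicity,
$$\limsup\frac{v(\tau)}\tau=b,\qquad \liminf\frac{v(\tau)}\tau=\frac b\lambda,\qquad \frac{D_J}\alpha=b-\frac b\lambda=q.$$
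These give the stated dimensions.

### C.2 A single block

Fix $0<\eta<1/2$, and let $t_i=\lfloor M_i^{1-2\eta}u_i^{-2}\rfloor$. We claim that for large $i$, every policy with any budget $n$ satisfies, with probability at least $1-M_i^{-\eta/2}$,
$$\mathcal R_n\ge\tfrac12u_i\min\{n,t_i\},\qquad\text{and}\qquad \mathcal S_n\ge u_i\ \text{ if }n\le t_i.\tag{16}$$

Drop the index $i$ and reveal all other blocks to the policy. A query is then a pull of one of $M$ arms with means $u\theta_z$, and it incurs regret at least $u(\max\theta-\theta_z)$. Call arm $z$ *good* if $\theta_z\ge\vartheta:=\sqrt{2(1-\eta)\log M}$. Except with probability $\exp(-M^{\eta/2})$, we have $\max\theta\ge\vartheta+1$. In that case every arm that is not good has regret at least $u$.

Generate the reward sequence of each arm in advance, and reveal its first $k=\lceil u^{-2}/\log^2M\rceil$ entries. The resulting posterior means of the $\theta_z$ are centered Gaussians with variance at most $ku^2/\sigma^2=O(1/\log^2M)$. They are all at most one, except with probability smaller than any power of $1/M$. Given such entries, the arms are independent, and each is good with probability at most
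$$\pi_0=e^{-(\vartheta-1)^2/2}=M^{-1+\eta+o(1)}.$$

Say that an arm is *opened* at its $(k+1)$-th pull. Until then, nothing more is learned about it, so its conditional probability of being good remains at most $\pi_0$. At most $t/k\le M^{1-2\eta}\log^2M$ arms are opened in the first $t$ rounds. Each of the first $\min\{n,t\}$ pulls is therefore good with probability at most
$$\pi_0(1+t/k)=M^{-\eta+o(1)}.$$
The same holds for the recommendation if $n\le t$. By Markov's inequality, more than half of these pulls are good with probability at most $M^{-\eta+o(1)}$. This proves (16).

### C.3 Choosing the block

Put $q'=(1-2\eta)q$, so that $t_i=u_i^{-2-q'+o(1)}$. In each choice below, $\log M_i\asymp\log n$. The failure probabilities in (16) are thus summable over dyadic $n$, and the Borel–Cantelli lemma applies.

- For (12), let $n$ be the largest power of two not exceeding $t_i$. Then $\mathcal R_n\ge nu_i/2$ and $\mathcal S_n\ge u_i$, where $u_i=n^{-1/(2+q')+o(1)}$.
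- For the first bound in (13), put $c=1+q'+\lambda$ and choose $i$ with $u_{i-1}^{-c}\le n<u_i^{-c}$. Since $u_i=u_{i-1}^\lambda$, both $nu_i$ and $t_iu_i$ are at least $n^{(1+q')/c-o(1)}$.
- For the second bound in (13), choose $i$ with $t_{i-1}<n\le t_i$. Then $\mathcal S_n\ge u_i\ge n^{-\lambda/(2+q')-o(1)}$.

Letting $\eta\downarrow0$ along a sequence completes the proof. ∎

## Appendix D. Deferred proofs from Section 5

### D.1 Proof of Theorem 3

For large $n$, put
$$\delta=\frac1{\log^2n},\qquad r=\frac{n^{\chi'}}{\log^2n},\qquad n_0=\lfloor r^{1/\chi}\rfloor,\qquad s=\frac{r\log n}{n_0}.$$
Then $s=n^{-a_0+o(1)}$, where $a_0=\chi'(1-\chi)/\chi<1/2$. The new policy has three steps.

1. Run the given policy with budget $n_0$, and let $y$ be a uniformly random one of its queries.
2. Evaluate $y$ another $\lceil\sigma^2/s^2\rceil$ times, so that $\operatorname{sd}(y)\le s$.
3. Run Algorithm 1 with the caps (6) and with $j_0$ determined by $9\beta s\le s_{j_0}<18\beta s$.

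Steps 1 and 2 use $o(n)$ evaluations. With probability tending to one, step 1 has regret at most $r$ and, by Markov's inequality, $\Delta(y)\le s$. Step 2 then has regret at most $\sigma^2/s+s\le r$.

Apply Proposition 2 to the posterior on $T\cup\{y\}$ after step 2, and average over the history. With probability tending to one, every $x\in T$ with $\Delta(x)\le s$ has $\bar d(x,y)\le8\beta s$, and hence $\operatorname{sd}(x)\le s_{j_0}$. On $\Omega_1$, the points of $T(\varepsilon s_{j_0})$ have $\Delta\le2\varepsilon s_{j_0}\le s$. So the starting condition of Lemma 1 holds with probability tending to one.

By (11), outside an event of probability $o(1)$, the total regret is $O(r\log^{3/2}n)\le n^{\chi'}$ unless $j^\dagger\le L$.

A phase with a finite cap has $r/n<s_j<9\beta s$ and $k_j\ge r^2/n$. Fix constants
$$0<a<a_0,\qquad b'>b>1-\chi',\qquad 0<c<2\chi'-1.$$
By (8), for large $n$ and on $\Omega_1$, the inequality $j^\dagger\le L$ implies
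$$v(b\log n)-v(a\log n)>c\log n.\tag{17}$$
If (17) holds for $n=2^i$ with $i$ large, then $v(b't)-v(at)>ct$ for all $t\in[(i-1)\log2,\,i\log2]$. With $Y=M\log2$, the number of such $i\le M$ is therefore at most
$$O(1)+\frac1{c\log2}\int_1^Y\frac{v(b't)-v(at)}t\,dt\ \le\ O(1)+\frac1{c\log2}\int_{aY}^{b'Y}\frac{v(\tau)}\tau\,d\tau.$$
By (4), these $i$ almost surely have upper density at most $p(b'-a)/c$. The reverse Fatou lemma gives the same bound for the averaged probabilities.

Finally, let $a\uparrow a_0$, $b'\downarrow1-\chi'$ and $c\uparrow2\chi'-1$, and note that $1-\chi'-a_0=(\chi-\chi')/\chi$. ∎

### D.2 Proof of Theorem 4

**Lemma 3.** *Let $v\ge0$ be nondecreasing and satisfy (4). Let $a\in\{1,2\}$ and $c>\psi_a$. Suppose $X_i\to\infty$, $X_{i+1}/X_i\to1$ and $0\le w_i=o(X_i)$. Then for infinitely many $i$,*
$$a\tau+v(\tau+w_i)-v(\tau-w_i)\le cX_i\quad\text{for all }\tau\in[0,X_i].$$

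*Proof.* Suppose instead that, for every large $i$, some $z_i\in[0,X_i]$ violates the inequality. Let $b=\liminf v(\tau)/\tau\le p$. By monotonicity and $X_{i+1}/X_i\to1$, we have $\liminf v(X_i+w_i)/X_i=b$. Pass to a subsequence along which this lower limit is attained and $z_i/X_i\to y\in[0,1]$. Along it,
$$v(z_i-w_i)\ge(by-o(1))X_i,\qquad v(z_i+w_i)\le(\min\{b,py\}+o(1))X_i.$$
The violated inequality then gives
$$c\le b-(b-a)y\qquad\text{and}\qquad c\le(p+a-b)y.$$

If $b\le a$, the first of these gives $c\le a\le\psi_a$. If $b>a$, then $p>a$. Multiplying the first by $p+a-b$ and the second by $b-a$ and adding gives
$$cp\le b(p+a-b)\le(p+a)^2/4.$$
In both cases $c\le\psi_a$, a contradiction. ∎

We now prove the theorem. The probabilities $3\delta$ are summable over dyadic $n$. Almost surely, then, the event $\Omega$ of Lemma 1 holds for all large dyadic $n$. Also $w=O(\log\log n)$.

For (a), choose $\psi_1<c<\chi/(1-\chi)$, and apply Lemma 3 with $a=1$ and $X=\log(n/r)$. By (8), for infinitely many dyadic $n$, every phase with a finite cap satisfies
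$$\log(\Gamma_j/s_j)\le cX\le\log r.$$
Then $j^\dagger=L+1$, and (11) gives $\mathcal R_n=O(r\log^{3/2}n)\le n^\chi$.

For (b), choose $\psi_2<c<c'$, and apply Lemma 3 with $a=2$ and $X=(\log n)/c'$. For infinitely many dyadic $n$, every $j$ with $s_j\ge n^{-1/c'}$ satisfies
$$\Gamma_js_j^{-2}\le n^{c/c'}\le n/(\kappa L).$$
Hence $s_{j^\dagger}<n^{-1/c'}$. By Lemma 2 each phase uses at most $n/L$ evaluations, so $A_{j^\dagger}$ is formed. All later sets are contained in it, and (7) gives $\mathcal S_n\le11\beta n^{-1/c'}$. Letting $c'\downarrow\psi_2$ completes the proof. ∎

## References

- Auer, P., Ortner, R. and Szepesvári, C. (2007). Improved rates for the stochastic continuum-armed bandit problem. *COLT*.
- Bubeck, S., Munos, R., Stoltz, G. and Szepesvári, C. (2011). X-armed bandits. *Journal of Machine Learning Research*.
- Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.
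- Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Annals of Probability*.
- Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. *NeurIPS*. arXiv:1901.04884.
- Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*. arXiv:2506.01393.
- Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. *NIPS*.
- Kleinberg, R., Slivkins, A. and Upfal, E. (2019). Bandits and experts in metric spaces. *Journal of the ACM*.
- Li, Z. and Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*. arXiv:1805.11792.
- Shekhar, S. and Javidi, T. (2018). Gaussian process bandits with adaptive discretization. *Electronic Journal of Statistics*. arXiv:1712.01447.
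- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*.
- Takeno, S. and Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wang, Y., Audibert, J.-Y. and Munos, R. (2008). Algorithms for infinitely many-armed bandits. *NIPS*.
- Wang, Z., Tan, V. Y. F. and Scarlett, J. (2022). Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Transactions on Signal Processing*. arXiv:2001.09327.
- Zheng, Y. (2026). Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.
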